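# The Exact Order of Episode Machines and the Cost of Minimal Window Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

An episode can be tested for significance by comparing the lengths of its minimal windows with their expectation under the independence model. Tatti computes this expectation exactly with finite state machines. The general upper bound on their size is doubly exponential in the number of nodes $n$, while the lower bounds known to us are singly exponential.

In this paper we show that the worst-case size, over unrestricted alphabets, is $2^{2^{\Theta(\sqrt n)}}$. The upper bound holds for Tatti's original machines. The lower bound holds for every deterministic, unambiguous or weighted automaton that recognizes coverage or minimal windows, even if no label is used more than twice.

We also bound exact algorithms that need not use automata and whose running time is polynomial in the window length and the size of the model. Under the independence model, their dependence on $n$ cannot be $2^{\mathrm{poly}(n)}$ unless EXP = NEXP. If the symbol probabilities may vary with the position, then the optimal dependence is $2^{2^{\Theta(\sqrt n)}}$, assuming the Exponential Time Hypothesis.

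## I. Introduction

An episode is a collection of events together with constraints on their order [2]. Tatti [1] calls an episode significant if its minimal windows are unusually short or long compared with those in a sequence of independent symbols. The hard part of this test is computing the expected length. For this purpose [1] builds a machine $M$ whose states are episodes, and then two larger machines, $sm(M)$ and $co(M)$. The first of these removes an ambiguity caused by repeated labels.

**Example 1.** Consider the episode made of two disjoint chains, $a\to b$ and $a\to c$. Both $abac$ and $acab$ cover it, but they assign their first symbol to different nodes. A machine that has read only this symbol must keep both options open.

An $n$-node episode has up to $2^n$ partial matches, so keeping track of all options takes at most $2^{2^n}$ states. It is remarked in [1] that the method is not polynomial in the worst case, and the blow-up is attributed to many nodes sharing a label. This leaves open how large the machines really are, and whether another method could avoid the cost.

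We prove three results.

1. The worst-case number of states is $2^{2^{\Theta(\sqrt n)}}$ (Corollary 12). The machines of [1] attain this bound. No deterministic, unambiguous or weighted automaton does better, except for the constant in the top exponent.
2. Unless EXP = NEXP, the expected length of a minimal window under the independence model cannot be computed exactly in time $2^{\mathrm{poly}(n)}\mathrm{poly}(K,b)$ (Theorem 16). Here $K$ is the maximal window length and $b$ is the bit length of the model.
3. Suppose that the symbols are independent but their probabilities depend on the position. Then the exact probability of a minimal window can be computed in time $2^{2^{O(\sqrt n)}}\mathrm{poly}(K,b)$. Under the Exponential Time Hypothesis (ETH), $O$ cannot be replaced by $o$ (Theorem 13).

All lower bounds use alphabets that grow with $n$. The first and the third use each label at most twice.

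The upper bound comes from a compression property: every sequence has a subsequence of length $2^{O(\sqrt n)}$ that behaves identically with respect to the episode. The lower bounds come from an episode with $O(m^2)$ nodes that can look up any entry in a table of $2^m$ bits.

Section II gives the notation. We prove the upper bound in Section III and the matching lower bound in Section IV. Section V deals with general algorithms. We review related work in Section VI and close with a discussion in Section VII.

## II. Preliminaries and Notation

An *episode* $G$ is a directed acyclic graph whose nodes are labelled with symbols. An *embedding* of $G$ in a sequence $s$ is an injective map $f$ from nodes to positions such that $s_{f(v)}$ is the label of $v$, and $f(u)<f(v)$ for every edge $u\to v$. If an embedding exists, $s$ *covers* $G$. If, in addition, no proper contiguous part of $s$ covers $G$, then $s$ is a *minimal window*. Subsequences need not be contiguous. The *restriction* of $s$ to a set of symbols is obtained by deleting all other symbols.

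We write $G^+$ for $G$ with two extra nodes carrying new labels: $\triangleright$ before all nodes, and $\triangleleft$ after all nodes. A sequence with exactly one $\triangleright$ and one $\triangleleft$ is a minimal window of $G^+$ if and only if it equals $\triangleright s\triangleleft$ for some $s$ covering $G$.

In the *independence model*, symbols are drawn independently with fixed positive rational probabilities. Let $P_k$ be the probability that a random sequence of length $k$ is a minimal window of an $n$-node episode. For $K\ge n$, the expected length used in [1] is
$$E_K=\sum_{k\le K}kP_k\Big/\sum_{k\le K}P_k .$$

Next we recall the machines of [1]. Let $\mathcal G$ be a family of episodes closed under taking subgraphs, with isomorphic episodes identified. The machine $M=M_{\mathcal G}$ has the members of $\mathcal G$ as states. It has an edge from $H-v$ to $H$, labelled as $v$, for each sink $v$ of $H$. For a set $X$ of states, let $sub(X;a)$ be the set of states with an $a$-edge into $X$, and put
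$$par(X;a)=\min\big(X\cup sub(X;a)\big).$$
Here $\min$ discards every state that has a proper ancestor in the set.

The states of $sm(M)$ are the sets obtainable from singletons by repeatedly applying $par$. The machine $co(M)$ has one initial state and at most one state per episode. Each of its remaining states is a pair of sets obtainable from a common singleton.

A *weighted automaton* with $N$ states over a field assigns to $s_1\cdots s_L$ the value $\alpha^TA_{s_1}\cdots A_{s_L}\omega$, where the $A_a$ are $N\times N$ matrices. It *recognizes* a set if this value is the indicator of the set. Unambiguous automata, and deterministic automata reading in either direction, are special cases.

## III. Bounding the Size of the Machines

Fix an episode $G$ with $n$ nodes. A set of nodes is *convex* if it contains every directed path between two of its members. We identify a convex set with the episode it induces. Two sequences are *equivalent* if they cover the same convex sets.

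**Lemma 2.** *The equivalence class of $st$ is determined by the classes of $s$ and $t$.*

*Proof.* The sequence $st$ covers a convex set $S$ exactly when $S$ splits into a part covered by $s$ and a part covered by $t$, with no edge from the second part to the first. Both parts of such a split are convex. ∎

### A. Shortening Sequences

We will show that a long sequence always has a position that can be deleted without changing its class. The plan is to find a stretch of the sequence in which each indispensable position has a short description.

Split a sequence into $D\ge2$ consecutive *cells*, numbered $1,\dots,D$. All other integers denote empty cells. For $c,r\in\{1,\dots,D\}$, let $J(c,r)$ consist of the $2r-1$ cells $c-r+1,\dots,c+r-1$.

Suppose that $a$ is the label of $\mu\ge1$ nodes and occurs $t$ times in $J(c,r)$. We define a weight $q_a(c,r)\in[0,1]$ and a penalty $\pi_a(c,r)$.

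- If $t<\mu$, we call $a$ *sparse*. We set $q_a=t/\mu$ and $\pi_a=t+t\ln(\mu/t)$, with $\pi_a=0$ for $t=0$.
- If $t\ge\mu$, we call $a$ *dense*. Let $g$ be the least number such that the first $g$ cells and the last $g$ cells of $J(c,r)$ each contain at least $\mu$ occurrences of $a$. We set $q_a=g/(2r)$ and $\pi_a=7\mu q_a$.

**Lemma 3.** $\sum_{c,r}\pi_a(c,r)/r\le40\mu D$.

*Proof.* We begin with the pairs $(c,r)$ for which $a$ is dense. We have $g\le g^++g^-$, where $g^+$ and $g^-$ are the numbers of cells needed to collect $\mu$ occurrences from the left and from the right. The number $g^+$ depends only on the left end $c-r+1$, and $g^+\le2r-1$. For a fixed left end,
$$\sum_{r\ge(g^++1)/2}\frac{g^+}{2r^2}\le1,$$
because $\sum_{r\ge r_0}r^{-2}\le1/(r_0-\frac12)$. There are fewer than $2D$ left ends, and the same argument applies to $g^-$. Thus these pairs contribute at most $7\mu\cdot4D=28\mu D$.

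For the sparse pairs, let $N(\tau)$ be the sum of $t/r$ over all pairs with $t\le\tau$, where $\tau$ is a positive integer. Let $o_1\le\dots\le o_m$ be the cells of the occurrences of $a$. Put $o_k=-D$ for $k<1$ and $o_k=2D$ for $k>m$.

Suppose that $J(c,r)$ contains the $k$th occurrence and that $t\le\tau$. Then it lies strictly between $o_{k-\tau}$ and $o_{k+\tau}$, so $2r\le o_{k+\tau}-o_{k-\tau}$. For each such $r$ there are fewer than $2r$ choices of $c$. Hence
$$N(\tau)\le\sum_{k=1}^m(o_{k+\tau}-o_{k-\tau})\le2\tau\cdot3D .$$
Since $\ln(\mu/t)\le\sum_{\tau=t}^{\mu-1}1/\tau$, the sparse pairs contribute at most
$$N(\mu)+\sum_{\tau<\mu}N(\tau)/\tau\le12\mu D. \qquad\blacksquare$$

**Proposition 4.** *Every sequence is equivalent to one of its subsequences of length $O(ne^{19\sqrt n})$.*

*Proof.* Delete symbols as long as the class does not change. Let $s$ be the result and $L$ its length. For each position $p$ there is now a convex set $S_p$, covered by $s$, all of whose embeddings use $p$.

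Split $s$ into $D$ cells of length at least $\lfloor L/D\rfloor$. By Lemma 3 there is a cell $c$ with
$$\sum_r\frac1r\sum_a\pi_a(c,r)\le40n. \tag{1}$$
We bound the number of positions in this cell. Given $r$, let $q_v=q_a(c,r)$, where $a$ is the label of $v$. For a set $X$ of nodes, define
$$\mathrm{cost}_r(X)=\sum_{v\in G}q_v+\sum_{v\in X}\ln(1/q_v).$$
Then $\sum_Xe^{-\mathrm{cost}_r(X)}=\prod_ve^{-q_v}(1+q_v)\le1$. So for each $r$, at most $e^\theta$ sets have cost at most $\theta$.

Let $p$ lie in cell $c$. Given an embedding $f$ of $S_p$, let $d(v)$ be the distance from $c$ to the cell of $f(v)$. Choose $f$ so that $\sum_vd(v)$ is maximal. The set $T_r=\{v\in S_p: d(v)<r\}$ of nodes mapped into $J(c,r)$ is convex. Let $X_r$ be the set of its sources and sinks.

We claim that if $v\in X_r$ has a dense label, then
$$q_v\ge\frac{r-d(v)}{2r}. \tag{2}$$
By symmetry, assume that $v$ is a source of $T_r$, and let its label be carried by $\mu$ nodes. Suppose that the cells $c-r+1,\dots,c-d(v)-1$ contain $\mu$ occurrences of this label. One of them is unused by $f$, and we can move $v$ there. Indeed, the parents of $v$ in $S_p$ lie to the left of $J(c,r)$, and $v$ moves to the left. The move increases $d(v)$, a contradiction. Thus $g\ge r-d(v)$, which proves (2).

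Now consider $\mathrm{cost}_r(X_r)$. A sparse label contributes at most $\pi_a$, since at most $t$ of its nodes lie in $T_r$. If $v\in X_r$ has a dense label and $r>2d(v)$, then (2) gives $q_v>1/4$, and so $\ln(1/q_v)\le6q_v$. Using (2) for the remaining nodes, we get
$$\mathrm{cost}_r(X_r)\le\sum_a\pi_a(c,r)+\sum_{v:\ d(v)<r\le2d(v)}\ln\frac{2r}{r-d(v)} .$$
For every $d\ge1$,
$$\sum_{r=d+1}^{2d}\frac1r\ln\frac{2r}{r-d}\le\frac1d\sum_{j=1}^d\ln\frac{4d}j\le1+\ln4<3 .$$
Together with (1), this gives $\sum_r\mathrm{cost}_r(X_r)/r\le43n$. Hence some $r$ has $\mathrm{cost}_r(X_r)\le43n/\ln D$.

The set $X_r$ determines $T_r$, which consists of $X_r$ and the nodes on paths between its members. For each pair $(r,T_r)$ that arises, fix one embedding of $T_r$ in $J(c,r)$. Combining it with $f$ outside $T_r$ gives an embedding of $S_p$, so the fixed embedding must use $p$. Each fixed embedding uses at most $n$ positions. Therefore
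$$\lfloor L/D\rfloor\le nDe^{43n/\ln D}.$$
Taking $D=\lceil e^{5\sqrt n}\rceil$ completes the proof. ∎

Symbols that are not labels can always be deleted. The number of classes is therefore at most $(n+1)^{O(ne^{19\sqrt n})}=2^{2^{O(\sqrt n)}}$.

### B. Counting States

It remains to check that $sm(M)$ does not distinguish equivalent sequences. For $G\in\mathcal G$, define $X(\varepsilon)=\{G\}$ for the empty sequence $\varepsilon$, and $X(as)=par(X(s);a)$. Let $R(s)$ be the set of episodes $G-U$, where $U$ is closed under taking descendants and is covered by $s$. Such sets $U$ are convex, so $R(s)$ depends only on the class of $s$.

**Lemma 5.** $X(s)=\min R(s)$.

*Proof.* An embedding in $as$ either ignores the first symbol or assigns a source to it. Hence $R(as)=R(s)\cup sub(R(s);a)$. By induction, this set contains $X'=X(s)\cup sub(X(s);a)$. It suffices to show that each member of $R(as)$ has an ancestor in $X'$, counting a state as its own ancestor.

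Let $H\in R(s)$. It has an ancestor in $X(s)$, isomorphic to some $I\subseteq H$ that is closed under taking parents. Let $v$ be a sink of $H$ with label $a$. If $v\notin I$, then $I$ is an ancestor of $H-v$. If $v\in I$, then $I-v$ belongs to $sub(X(s);a)$ and is an ancestor of $H-v$. ∎

**Theorem 6.** *If the episodes in $\mathcal G$ have at most $n$ nodes, then $sm(M_{\mathcal G})$ and $co(M_{\mathcal G})$ have at most $|\mathcal G|\,2^{2^{O(\sqrt n)}}$ states.*

*Proof.* By Lemma 5 and Proposition 4, at most $2^{2^{O(\sqrt n)}}$ sets are obtainable from each singleton. Squaring preserves this form of bound. ∎

Lemma 5 also shows that $s$ covers $G$ exactly when $X(s)$ consists of the empty episode. So $sm(M)$ is a deterministic automaton for coverage, reading from right to left.

## IV. Constructing Episodes with Large Machines

In this section we encode Boolean tables as sequences, and construct episodes that read them.

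### A. Reading a Table

The basic component is a *switch*. It has nodes $h_0,h_1$ with label $\mathsf h$, a node $l$ with label $\mathsf l$, and nodes $r,r'$ with label $\mathsf r$. Its edges are
$$h_0\to r',\qquad h_1\to l\to r .$$
Suppose that the restriction of a sequence to these labels is $\mathsf{hlrhlr}$. We call the parts strictly between an $\mathsf l$ and the next $\mathsf r$ *hole* 0 and *hole* 1.

**Lemma 7.** *The switch has exactly two embeddings in such a sequence, one for each $c\in\{0,1\}$. In embedding $c$, the node $h_c$ is at the second $\mathsf h$, and the nodes $l,r$ enclose hole $c$.*

*Proof.* If $h_0$ is at the second $\mathsf h$, then $r'$ takes the second $\mathsf r$, so $l$ and $r$ take the first occurrences of their labels. Otherwise $h_1$ is at the second $\mathsf h$. Then $l$ and $r$ take the second occurrences, and $r'$ takes the first $\mathsf r$. Both maps are embeddings. ∎

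Our alphabet is divided into levels. Level 0 has the symbols $\mathsf z_0,\mathsf z_1$. Each level $k\ge1$ has its own copies of the following symbols, where $b,c\in\{0,1\}$:
$$\mathsf h,\ \mathsf l,\ \mathsf r,\qquad\mathsf y_{jb}\ \ (1\le j\le k),\qquad\mathsf e_{jbc}\ \ (1\le j<k).$$
Let $\Sigma_k$ be the union of levels $0,\dots,k$. Let $Y_k$ list the $\mathsf y$-symbols of level $k$ once each, with $Y_0$ empty. Within level $k$, let $\mathsf E_c$ list the symbols $\mathsf e_{jbc}$ with last index $c$, and let $\mathsf E=\mathsf E_0\mathsf E_1$.

We encode a table $F:\{0,1\}^k\to\{0,1\}$ as a sequence $w(F)$. For $k=0$, it is $\mathsf z_0$ or $\mathsf z_1$, according to the only value of $F$. For $k\ge1$, write $F_c=F(\cdot,c)$ and set
$$w(F)=\mathsf E\,\mathsf h\,Y_k\,\mathsf E\quad Y_{k-1}\,\mathsf E_0\,\mathsf l\,w(F_0)\,\mathsf r\quad\mathsf h\quad Y_{k-1}\,\mathsf E_1\,\mathsf l\,w(F_1)\,\mathsf r . \tag{3}$$
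This step adds $18k-10$ symbols to the two holes, so $|w(F)|\le27\cdot2^k$.

Next we define the *reader* $T_k^\beta$, for $\beta\in\{0,1\}$. The episode $T_0^\beta$ is a single node with label $\mathsf z_\beta$, and has no inputs. We obtain $T_k^\beta$ from $T_{k-1}^\beta$ by adding the following nodes, with labels from level $k$.

- A switch. We add edges from $l$ to all non-input nodes of $T_{k-1}^\beta$, and from all nodes of $T_{k-1}^\beta$ to $r$.
- One node $y_{jb}$ for each symbol $\mathsf y_{jb}$. These nodes, and no others, are the *inputs* of $T_k^\beta$. We add the edges $y_{kc}\to h_c$.
- Two *twins* for each symbol $\mathsf e_{jbc}$. One has the parent $y_{jb}$ and the other has the parent $y_{kc}$. Both have an edge to $y'_{jb}$, the input of $T_{k-1}^\beta$ with index $jb$.

This step adds $10k-3$ nodes, so $T_k^\beta$ has $5k^2+2k+1$ nodes. No label is used more than twice. For $x\in\{0,1\}^k$, let $T_k^\beta(x)$ be the reader with the inputs $y_{j,1-x_j}$ deleted.

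**Example 8.** For $k=1$ we have $w(F)=\mathsf h\,\mathsf y_{10}\mathsf y_{11}\,\mathsf l\,\mathsf z_{F(0)}\,\mathsf r\,\mathsf h\,\mathsf l\,\mathsf z_{F(1)}\,\mathsf r$. The episode $T_1^1(0)$ amounts to the chains $\mathsf y_{10}\to\mathsf h\to\mathsf r$ and $\mathsf h\to\mathsf l\to\mathsf z_1\to\mathsf r$. The first chain needs the last $\mathsf r$. The second must therefore end at the first $\mathsf r$, which is possible exactly when $F(0)=1$.

For larger $k$, the twins pass the remaining bits of $x$ into the selected hole.

**Proposition 9.** *The sequence $w(F)$ covers $T_k^\beta(x)$ if and only if $F(x)=\beta$.*

*Proof.* The case $k=0$ is immediate. Let $x=(x',c)$. By induction, it suffices to show that $w(F)$ covers $T_k^\beta(x)$ exactly when $w(F_c)$ covers $T_{k-1}^\beta(x')$.

Assume that $T_k^\beta(x)$ is embedded in $w(F)$. Its inputs lie in the only copy of $Y_k$. Hence $h_c$ is at the second $\mathsf h$. By Lemma 7, the non-input nodes of $T_{k-1}^\beta$ lie in $w(F_c)$.

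Now let $j<k$. Both twins with label $\mathsf e_{j,x_j,c}$ have a parent in $Y_k$. This label occurs only twice after $Y_k$, so one twin lies in the copy of $\mathsf E_c$ just before hole $c$. The node $y'_{j,x_j}$ comes after this twin and before $r$, so it lies in $w(F_c)$. Thus $w(F_c)$ covers $T_{k-1}^\beta(x')$.

Conversely, take an embedding of $T_{k-1}^\beta(x')$ in $w(F_c)$ and extend it as follows.

- Put the inputs of $T_k^\beta(x)$ in $Y_k$.
- Use embedding $c$ of the switch. The node $h_{1-c}$ may take the first $\mathsf h$, because its parent has been deleted.
- Put the nodes $y'_{j,1-x_j}$ in the copy of $Y_{k-1}$ displayed in (3) before hole $c$.
- Put the twins with label $\mathsf e_{j,x_j,c}$ in the second $\mathsf E$ and in the copy of $\mathsf E_c$ before hole $c$. Their child lies inside the hole.
- In every other pair, at least one twin has lost its parent. Put it in the first $\mathsf E$ and the other twin in the second $\mathsf E$. Both then precede all nodes of $T_{k-1}^\beta$.

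This map is injective and respects all edges. ∎

### B. Reading Several Tables

Let $D_1,\dots,D_t$ be lists of coordinates from $\{1,\dots,m\}$, of lengths $d_1,\dots,d_t$. We consider tables $F_i:\{0,1\}^{d_i}\to\{0,1\}$, each encoded over its own copy of the alphabet. We also use new symbols $\mathsf g_1,\dots,\mathsf g_m$. For a table $F$ with $d$ arguments, write $u(F)=Y_d\,w(F)$.

A sequence is *well formed* for $F_1,\dots,F_t$ if

1. its restriction to the $i$th alphabet is $u(F_i)$, for each $i$;
2. each $\mathsf g_j$ occurs twice; and
3. its restriction to $\{\mathsf g_j,\mathsf y\}$ is $\mathsf g_j\mathsf y\mathsf g_j\mathsf y$, for each $j$, each $i$, and each symbol $\mathsf y$ of the list $Y_{d_i}$ of table $i$.

With $\Gamma=\mathsf g_1\cdots\mathsf g_m$, one such sequence is
$$s(F_1,\dots,F_t)=\Gamma\,Y_{d_1}\cdots Y_{d_t}\,\Gamma\,w(F_1)\cdots w(F_t).$$

A *query* is an episode specified by a set $I$ of tables and bits $\beta_i$, $i\in I$. It has two nodes $g_{j0},g_{j1}$ with label $\mathsf g_j$ for each $j$, and the reader $T_{d_i}^{\beta_i}$ for each $i\in I$. If $j$ is the $k$th entry of $D_i$, there is an edge from $g_{jb}$ to the input $y_{kb}$ of reader $i$.

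Each embedding of a query in a well-formed sequence has an *address*: the vector $x\in\{0,1\}^m$ such that $g_{j,x_j}$ is at the second $\mathsf g_j$ for all $j$.

**Proposition 10.** *A query has an embedding with address $x$ in a well-formed sequence if and only if $F_i(x|_{D_i})=\beta_i$ for all $i\in I$.*

*Proof.* In an embedding with address $x$, the children of $g_{j,x_j}$ use the second occurrences of their labels. These lie in $w(F_i)$, as do all occurrences of the labels of non-input nodes. Thus $w(F_i)$ covers $T_{d_i}^{\beta_i}(x|_{D_i})$, and Proposition 9 applies.

Conversely, embed these episodes using Proposition 9. Put each $g_{j,x_j}$ at the second $\mathsf g_j$. Put the nodes $g_{j,1-x_j}$ and the remaining inputs at the first occurrences of their labels. Condition 3 makes this an embedding. ∎

### C. Bounding the Number of States from Below

**Theorem 11.** *For every $m\ge1$ there is an episode with $10m^2+6m+4$ nodes, using each label at most twice, with the following property. Every weighted automaton that recognizes its covering sequences, or its minimal windows, has at least $2^{2^m}-1$ states. This holds even if the automaton is only required to be correct on sequences of length at most $60\cdot2^m$.*

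*Proof.* Let $Q$ be the query on two tables with $D_1=D_2=(1,\dots,m)$ and $\beta_1=\beta_2=1$. Our episode is $Q^+$.

For $A,B\subseteq\{0,1\}^m$, consider $\triangleright s(1_A,1_B)\triangleleft$, where $1_A$ and $1_B$ are the indicator tables. Its length is at most $54\cdot2^m+6m+2\le60\cdot2^m$. By Proposition 10 it covers $Q^+$ exactly when $A\cap B\ne\emptyset$, and in that case it is a minimal window.

This sequence is a prefix depending only on $A$ followed by a suffix depending only on $B$. So the number of states is at least the rank of the matrix with entries $[A\cap B\ne\emptyset]$. This is the all-ones matrix minus the $2^m$-fold Kronecker power of $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$. The Kronecker power is invertible over every field, so the rank is at least $2^{2^m}-1$. ∎

**Corollary 12.** *Let $G$ range over the episodes with at most $n$ nodes, with no bound on the alphabet, and let $\mathcal G$ be the family of subgraphs of $G$. The maximum of each of the following is $2^{2^{\Theta(\sqrt n)}}$:*

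- *the number of states of $sm(M_{\mathcal G})$;*
- *the size of the smallest deterministic, unambiguous or weighted automaton for coverage of $G$;*
- *the size of the smallest such automaton for the minimal windows of $G$.*

*Proof.* The lower bounds follow from Theorem 11, since $sm(M_{\mathcal G})$ recognizes coverage. The first upper bound is Theorem 6 with $|\mathcal G|\le2^{n^2}$. For the others, after reading $s_1\cdots s_i$, store the classes of $s_1\cdots s_i$, $s_1\cdots s_{i-1}$ and $s_2\cdots s_i$. By Lemma 2 this is a deterministic automaton, and it decides both properties. ∎

## V. Ruling Out Other Algorithms

An algorithm might compute probabilities without recognizing individual sequences. We now show that this does not remove the difficulty. Throughout, $b$ is the bit length of the model.

### A. Position-dependent Probabilities

**Theorem 13.** *Suppose we are given an $n$-node episode and rational distributions $p_1,\dots,p_K$, possibly with zero entries. Draw $s_i$ from $p_i$ independently. The probability that $s_1\cdots s_K$ is a minimal window can be computed exactly in time $2^{2^{O(\sqrt n)}}\mathrm{poly}(K,b)$. Assuming ETH, it cannot be computed exactly in time $2^{2^{o(\sqrt n)}}\mathrm{poly}(K,b)$, even if each label is used at most twice.*

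*Proof.* For the upper bound, build the deterministic automaton of Corollary 12 and propagate the probabilities for $K$ steps. A class is stored as a list of convex sets, and is updated in time $2^{O(n)}$ by Lemma 2.

For the lower bound, we use the fact that counting independent sets in bipartite graphs is #P-complete [9]. Take such a graph with $N$ vertices. Index each side by distinct strings of length $m=\lceil\log_2N\rceil$. Let $F_2(x,y)$ be the adjacency table. Let $F_1(x)$ and $F_3(y)$ be independent fair bits at the indices of vertices, and 0 elsewhere.

Let $Q$ be the query with addresses $(x,y)$ that asks for $F_1(x)=F_2(x,y)=F_3(y)=1$. The random sequence $\triangleright s(F_1,F_2,F_3)\triangleleft$ has independent symbols and length $O(N^2)$. By Proposition 10, it fails to be a minimal window of $Q^+$ exactly when the vertices with bit 1 form an independent set. The probability thus gives the number of independent sets.

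Since $Q^+$ has $O(\log^2N)$ nodes, the faster algorithm would run in time $2^{N^{o(1)}}$. Then 3-SAT with $v$ variables could be solved in time $2^{v^{o(1)}}$, contradicting ETH [10]. ∎

### B. Enforcing the Table Format

Under the independence model we cannot prescribe the shape of the sequence. We will instead enforce it with forbidden episodes.

Say that a sequence over $\Sigma_d$ has the *right counts* if $\mathsf z_0$ and $\mathsf z_1$ occur $2^d$ times in total, and every other symbol occurs as often as in $u(F)$. These numbers do not depend on $F$.

**Lemma 14.** *In time $2^{O(d)}$ we can construct $\mathrm{poly}(d)$ episodes, each of size $\mathrm{poly}(d)$, such that a sequence with the right counts covers none of them if and only if it equals $u(F)$ for some $F$.*

*Proof.* Call $u(F)$ itself the *$d$-block*. For $k<d$, the *$k$-blocks* are the $2^{d-k}$ holes of level $k+1$. A sequence over $\Sigma_k$ is *$k$-illegal* if it has length at most 8 and is not a subsequence of a $k$-block for any $F$. We can test this by trying all choices of at most 8 positions.

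For each $k$-illegal sequence, form the corresponding chain episode. Then wrap it in switches of levels $k+1,\dots,d$ in turn, each time placing the whole current episode after $l$ and before $r$. These are our episodes. Suppose that the switch symbols above level $k$ are arranged as in $u(F)$. By Lemma 7, a wrapped chain is then covered exactly when some $k$-block contains the chain. In particular, $u(F)$ covers none of the episodes.

Now let $s$ have the right counts and cover none of the episodes. We prove the following for $k=d,\dots,0$:

> $s$ is obtained from $u(F)$ by replacing each $k$-block with a sequence over $\Sigma_k$ that has the same number of occurrences of each symbol of $Y_k$.

The choice of $F$ does not matter here. The case $k=d$ follows from the counts. Assume the claim for some $k\ge1$. Then no replacement contains a $k$-illegal subsequence.

Let $C$ consist of the symbols of level $k$ and the symbols of $Y_{k-1}$. Each $a\in C$ occurs $\nu_a\le4$ times in a genuine $k$-block. As $a^{\nu_a+1}$ is illegal, it occurs at most $\nu_a$ times in each replacement. In fact it occurs exactly $\nu_a$ times. For symbols of $Y_k$ this is the hypothesis. The other symbols of $C$ occur only inside $k$-blocks, so for them it follows from the total count.

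The restriction of a replacement to two symbols of $C$ has length at most 8. It is therefore a subsequence of the genuine restriction, and equal to it because the lengths agree. Restrictions to pairs determine the relative order of all occurrences. Hence the restriction to $C$ is the genuine one.

For $a\in\Sigma_k\setminus C$, the sequences $a\mathsf{ll}$, $\mathsf ra\mathsf l$ and $\mathsf{rr}a$, with $\mathsf l,\mathsf r$ of level $k$, are illegal. So $a$ occurs only in the two holes. This proves the claim for $k-1$.

Finally, every sequence of length 2 over $\Sigma_0$ is 0-illegal. By the counts, each 0-block is replaced by exactly one symbol. These symbols define a table $F$ with $s=u(F)$. ∎

### C. The Independence Model

We next show that an algorithm for $E_K$ can count the sequences that avoid a whole family of episodes. The *count vector* of a sequence lists the number of occurrences of each symbol.

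**Lemma 15.** *Assume that $E_K$ can be computed exactly in time $2^{\mathrm{poly}(n)}\mathrm{poly}(K,b)$. Let $H_1,\dots,H_k$ be nonempty episodes over an alphabet $\Delta$, and let $\nu$ be a count vector written in binary. Then the sequences with count vector $\nu$ that cover no $H_i$ can be counted in time $2^{\mathrm{poly}(N)}$, where $N$ is the input length.*

*Proof.* Call a quantity *exponential* if it is at most $2^{\mathrm{poly}(N)}$. A polynomial of exponential degree in $\mathrm{poly}(N)$ variables has exponentially many coefficients, and can be interpolated on a grid in exponential time. All numbers below have exponentially many bits.

*Step 1: a single episode.* Consider an episode with $n=\mathrm{poly}(N)$ nodes. We can find $P_n>0$ by exhaustive search. For $K>n$, the definition of $E_K$ gives
$$(K-E_K)\,P_K=(E_K-E_{K-1})\sum_{j<K}P_j ,$$
and $E_K<K$. So we can compute $P_K$ for every exponential $K$.

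The value $P_K$ is a homogeneous polynomial of degree $K$ in the symbol probabilities. By homogeneity we can evaluate it at any positive integer point, and hence interpolate it. Apply this to $G^+$ and keep the terms with one $\triangleright$ and one $\triangleleft$. This counts the sequences covering a given episode $G$, for each count vector of exponential total. Subtracting from a multinomial coefficient counts those that do not cover $G$.

*Step 2: combining the episodes.* Add a new symbol $\bot$ to $\Delta$, add the one-node episode $\bot$ to the list, and increase $k$ by one. This does not change the set $\mathcal A$ of sequences that cover no $H_i$.

Let $G$ be the disjoint union of the $H_i$, together with $k$ nodes carrying a new label $\#$. The $i$th new node precedes all nodes of $H_i$. Let $\mathcal B$ be the set of sequences $v_0\#v_1\cdots\#v_k$, with $v_i\in\Delta^*$, that do not cover $G$. Let $A$ and $B$ be the generating functions of $\mathcal A$ and $\mathcal B$, with one commuting variable $x_a$ per symbol.

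Both sets are recognized by the deterministic automaton that stores the convex sets of $G$ covered so far and the number of $\#$ symbols, capped at $k+1$. This information only grows. A run thus visits at most $\rho=2^{|G|}+k+1$ states, where $|G|$ is the number of nodes, and never returns to a state it has left.

Group the sequences by their transitions that change the state. Each group contributes a monomial of degree less than $\rho$, divided by at most $\rho$ factors of the form $1-\sum_{a\in S}x_a$. Define
$$Q_A=\prod_{S\subseteq\Delta\setminus\{\bot\}}\Big(1-\sum_{a\in S}x_a\Big)^{\rho},$$
and define $Q_B$ in the same way over $\Delta\cup\{\#\}$. Then $Q_AA$ and $Q_BB$ are polynomials, of degrees at most $\deg Q_A+\rho$ and $\deg Q_B+\rho$. These degrees are exponential.

*Step 3: recovering $A$ from $B$.* Let $p$ be a positive probability vector on $\Delta$. Let $B_p(\theta)$ be $B$ at $x_\#=\theta$ and $x_a=\theta p_a$. This series converges for $0\le\theta<1$. We claim that
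$$\lim_{\theta\uparrow1}\,(1-\theta)^kB_p(\theta)=A(p). \tag{4}$$
Note that $A(p)$ is finite, as $p_\bot>0$.

In any embedding of $G$ in $v_0\#\cdots\#v_k$, some $\#$-node takes the last $\#$, so $v_k$ covers some $H_i$. Hence all sequences with $v_k\in\mathcal A$ belong to $\mathcal B$. They contribute $\theta^k(1-\theta)^{-k}A(\theta p)$.

In every other member of $\mathcal B$, the part $v_k$ covers some $H_i$. Call a sequence *rich* if it contains every sequence of length $|G|$ over $\Delta$ as a subsequence. If $v_k$ were rich, it could hold all the $H_j$. If $v_{k-1}$ were rich, it could hold all $H_j$ with $j\ne i$, with their $\#$-nodes at the first $k-1$ separators. Either way $G$ would be covered, so neither part is rich.

The sum $C$ of the probabilities of all non-rich sequences is finite, because the probability of not being rich decays geometrically with the length. These members therefore contribute at most $C^2(1-\theta)^{-(k-1)}$. This proves (4).

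For rational $p$, Step 1 gives enough Taylor coefficients of $B_p$ to determine the polynomial $Q_BB$ along our substitution. We then know $B_p$ as a rational function, and can compute the limit (4) exactly. Do this on a grid of positive values $(p_a)_{a\ne\bot}$ with sum less than 1, and interpolate $Q_AA$. Since $Q_A$ has constant term 1, power series division gives the coefficient of $A$ at $\nu$. ∎

**Theorem 16.** *Unless EXP = NEXP, no algorithm computes $E_K$ exactly under the independence model in time $2^{\mathrm{poly}(n)}\mathrm{poly}(K,b)$, when the alphabet is part of the input.*

*Proof.* A dependency quantified Boolean formula consists of a CNF formula $\varphi(x_1,\dots,x_m,f_1,\dots,f_t)$ and lists of coordinates $D_1,\dots,D_t$. It is true if there are tables $F_i$ such that $\varphi$ holds for every $x$ when $f_i=F_i(x|_{D_i})$. Deciding truth is NEXP-complete [11]. (The CNF form is obtained by adding a fully dependent variable for each gate.) We may assume that $m\ge1$ and that no clause contains a variable twice.

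For each clause, take the query on the tables occurring in it, with $\beta_i$ the value that falsifies the literal of $f_i$. If the clause contains a literal of $x_j$ that is falsified by the value $c$, add the edge $g_{j,1-c}\to g_{jc}$. This edge keeps exactly the embeddings whose address has $x_j=c$. By Proposition 10, a well-formed sequence covers this episode exactly when its tables falsify the clause at some $x$.

Form a family consisting of

- these clause episodes;
- the episodes of Lemma 14, for each table; and
- for each pair $\{\mathsf g_j,\mathsf y\}$ in condition 3 of Section IV-B, all chains of length 4 over the pair except $\mathsf g_j\mathsf y\mathsf g_j\mathsf y$.

Consider the sequences that have the right counts for each table and contain each $\mathsf g_j$ twice. Such a sequence avoids the family if and only if it is well formed and its tables satisfy $\varphi$ for all $x$.

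The family has polynomial size, and there are only exponentially many count vectors to try. If the stated algorithm existed, Lemma 15 would decide the formula in exponential time. ∎

An episode has at most $2^{n^2}$ subgraphs. So, under the same assumption, no exact algorithm is polynomial in $|\mathcal G|$, $K$ and $b$, even when the whole downward closed family $\mathcal G$ is given as input, as it is in [1].

## VI. Related Work

The machines studied here are from [1]. The later paper [3] notes that building the machine of partial matches and simplifying it may each be exponential. It also points out that exponential size is to be expected, since testing coverage is NP-hard [4]. That paper uses a different rule for $par$. Our lower bound applies to both versions, while Theorem 6 is proved for the rule in [1].

The closest earlier lower bound that we know of is by Biegler, Daley and McQuillan [5], who show that the shuffle of two words can require exponentially many deterministic states. The shuffles are the shortest sequences covering an episode made of two chains, so this gives $2^{\Omega(n)}$ for coverage. For arbitrary automata, closing the language under supersequences has a tight exponential cost, due to Okhotin; see [6]. That result measures the input by the size of the automaton, which can be exponential in the size of an episode.

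Our equivalence is a pattern-specific version of Simon's congruence. Pushing an embedding out of a central interval is also the basic step in the bounds of Karandikar, Kufleitner and Schnoebelen [7] on the index of that congruence. The averaging in Lemma 3 is a discrete form of the estimate for the Marcinkiewicz integral [8], and the count of cheap sets is Kraft's inequality.

Several tools in the lower bounds are standard, including the rank argument for weighted automata, the disjointness matrix, and interpolation in counting reductions. The query in Theorem 13 is the basic hard query of probabilistic databases [12]. Simulating a union of patterns by sending the unused ones to a region that matches everything is an idea from query containment [13]. In Lemma 15 we cannot prescribe such a region, and the limit (4) takes its place.

## VII. Discussion and Conclusions

We have shown that the worst-case size of episode machines is $2^{2^{\Theta(\sqrt n)}}$. The construction of [1] is thus much smaller than the subset bound suggests, and it is optimal up to the constant in the top exponent. The effect of repeated labels is abrupt. If all labels are distinct, then $par$ maps singletons to singletons and $2^n$ states suffice for coverage. Two nodes per label already give the full worst case.

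Our lower bounds concern exact computation on constructed episodes over growing alphabets. They do not rule out approximation by sampling, and they do not conflict with the small machines observed in the experiments of [1].

One gap remains. For position-dependent probabilities we have matching bounds on the running time under ETH. For identically distributed symbols we exclude only a factor $2^{\mathrm{poly}(n)}$, assuming EXP ≠ NEXP. We do not know whether an algorithm that avoids automata can achieve $2^{2^{o(\sqrt n)}}$ in that model.
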